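# On the Delay of Erasure Line Networks When Headers Are Counted

Claude

*Autonomous unpublished manuscript*

**Abstract.** A batch of $n$ packets of $B$ bits each crosses a fixed line of erasure links without feedback, and $r\ge2$ of the links share the largest erasure probability $p\in(0,1)$. Relays may use arbitrary codes, all control information must fit inside the packets, and the error probability is at most $1/n$. We find the leading term, with its constant, of the least expected delay in excess of $n/(1-p)$, when $B\to\infty$ outside the two transition windows $B\asymp n^{1/3}$ and $B\asymp n^{1/2}$.

For $B\ll n^{1/3}$ the excess is asymptotic to $\frac{\gamma_r}{1-p}\big(\frac{2p}{3}n^2\ln\frac{n}{B^3}\big)^{1/3}$, where $\gamma_1=0$ and $\gamma_{k+1}^2(\gamma_{k+1}-\gamma_k)=1$. It is attained by relays that decode overlapping blocks of triangular shape and shrinking length. For $n^{1/3}\ll B\ll n^{1/2}$, random linear network coding is asymptotically optimal, and the excess is the cost of describing $r-1$ erasure patterns. For $B\gg n^{1/2}$ the $\sqrt n$ law of the usual queueing model is correct. For fixed $B$, the first formula remains a lower bound and is tight within a factor that tends to one as $B$ grows.

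## I. Introduction

Random linear network coding achieves the min-cut capacity of a line of erasure links without feedback [3], [4]. If the worst link has erasure probability $p$, the expected time to deliver a batch of $n$ packets is therefore
$$\mathbb E T=\frac{n}{1-p}+D,$$
with a sublinear *delay function* $D$. Dikaliotis, Dimakis, Ho and Effros [1], [2] proved that $D$ is bounded when the worst link is unique. In [1] they asked how $D$ behaves when there are several worst links.

Their analysis, like those in [4], [5], tracks innovative packets and does not charge for telling the destination which linear combinations it holds. In that model, $r$ worst links form a tandem queue. The limit theorem of Glynn and Whitt [6] then leads to $D\sim\mu_r\sqrt{pn}/(1-p)$. Here $\mu_r$ is the mean of the largest eigenvalue of an $r\times r$ GUE matrix with unit-variance entries [7], [8].

The combinations depend on the erasures, so this information must itself cross the network. It travels either as coding vectors [9] or as erasure locations [10]. A relay can avoid the cost by decoding, but decoding needs redundancy and leaves the next link waiting. The delay of the network is set by the best compromise between these costs.

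The published converses that we know for this problem are cut-set bounds, which give order $\sqrt n$. Related work on relaying treats long lines with bounded processing [11], error exponents [12], [13], and non-matching second-order bounds for a Gaussian relay [14].

In this paper we optimize over all protocols. Let $D(n,B)$ be the least delay function for packets of $B$ bits, headers included, with no feedback and error probability at most $1/n$. Let $h$ be the binary entropy function in bits. Define an increasing sequence by
$$\gamma_1=0,\qquad \gamma_{k+1}^2(\gamma_{k+1}-\gamma_k)=1 .$$
Thus $\gamma_2=1$, $\gamma_3\approx1.466$, $\gamma_4\approx1.781$, and $\gamma_k\sim(3k)^{1/3}$.

**Theorem 1.** *Fix a line network whose largest erasure probability $p\in(0,1)$ is attained by exactly $r\ge2$ links. Let $n\to\infty$ and $B=B(n)\to\infty$.*

*(a) If $B\ll n^{1/3}$, then*
$$D(n,B)\sim\frac{\gamma_r}{1-p}\left(\frac{2p}{3}\,n^2\ln\frac{n}{B^3}\right)^{1/3}.$$

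*(b) If $n^{1/3}\ll B\ll n^{1/2}$, then*
$$D(n,B)\sim\frac{(r-1)\,h(p)}{(1-p)^2}\cdot\frac nB .$$

*(c) If $B\gg n^{1/2}$, then*
$$D(n,B)\sim\frac{\mu_r\sqrt{pn}}{1-p}.$$

**Theorem 2.** *For the same networks, let $D_*(n)=\frac{\gamma_r}{1-p}\big(\frac{2p}{3}n^2\ln n\big)^{1/3}$. For every fixed $B\ge1$,*
$$\liminf_{n\to\infty}\frac{D(n,B)}{D_*(n)}\ge1 .$$
*Moreover,*
$$\lim_{B\to\infty}\ \limsup_{n\to\infty}\frac{D(n,B)}{D_*(n)}=1 .$$

The formula in Theorem 1(c) is the classical queueing answer. Our main contributions are parts (a) and (b) and Theorem 2, whose converses cover arbitrary nonlinear codes.

Several tools come from earlier work. We measure redundancy with the derivative identity behind the area theorem for EXIT functions [15]. Improving a cut-set bound by tracking the noise in a relay's message is the theme of [16]. Our overlapping blocks are a weighted form of diagonal layering [17], and our rank estimate for network coding is the union bound over cuts from [18].

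Section II gives the model and reduces it to the worst links. Section III proves the two theorems, and Section IV discusses what remains open. Two standard lemmas are proved in the Appendix.

## II. Model

A source and a destination are joined by $\ell$ links in series. Link $i$ erases each packet with probability $p_i$, independently across links and time slots. Its receiver sees either the packet or an erasure mark. We write
$$p=\max_i p_i,\qquad C=1-p,\qquad V=p(1-p).$$

The message $W$ is uniform on $\{0,1\}^{nB}$. All nodes share randomness that is independent of $W$ and of the erasures, so random coding coefficients cost nothing.

In slot $t$, every node other than the destination sends $B$ bits. At the source these are any function of $W$ and the shared randomness. At a relay they are any function of the shared randomness and of what it received in slots $1,\dots,t$.

The destination stops at a time $T$ determined by its own observations and the shared randomness, and outputs an estimate of $W$. A protocol is *admissible* if the estimate is wrong with probability at most $1/n$. We define
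$$D(n,B)=\inf\mathbb ET-\frac nC,$$
where the infimum is over admissible protocols. Our lower bounds thus apply in particular to protocols that never err. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the network and on parameters declared fixed, but not on $n$ or $B$.

The *reduced line* consists of the $r$ worst links alone. Put $m=\lceil n^{1/4}\rceil$, and fix $C_1\in(C,1)$ below the capacity $1-p_i$ of every better link. A protocol is *paced* if in slot $t$ the source uses only the first $\lfloor C_1t\rfloor+m$ packets of $W$.

**Lemma 1.** *Every protocol for the original line can be simulated on the reduced line with the same delay and error probability. Conversely, let $B$ exceed a suitable constant. A paced protocol for the reduced line that always stops within $O(n)$ slots can be run on the original line, with $O(m)$ extra expected delay and $e^{-\Omega(m)}$ extra error probability.*

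*Proof.* See the Appendix. ∎

From now on we work on the reduced line, with links $1,\dots,r$. Let $N_j(s,t]$ count the packets delivered by link $j$ in slots $s+1,\dots,t$, and put
$$R(t)=\min_{0=s_0\le s_1\le\dots\le s_r=t}\ \sum_{j=1}^rN_j(s_{j-1},s_j],\qquad T_n^*=\min\{t:R(t)\ge n\}.$$
Then $T_n^*$ is the delivery time in the queueing model.

**Lemma 2.** *(a) We have $\mathbb ET_n^*=n/C+(\mu_r+o(1))\sqrt{pn}/C$. For fixed $\delta>0$ and $t\ge(1+\delta)n/C$, we have $\mathbb P(T_n^*>t)\le e^{-\Omega(t)}$.*

*(b) Every admissible protocol satisfies*
$$\mathbb P(T\le t)\le\mathbb E\min\{1,2^{B(R(t)-n)}\}+1/n .$$

*Proof.* See the Appendix. ∎

## III. General Line Networks

### A. Loss, redundancy and undecoded packets

Entropies are measured in packets, that is, with logarithms to base $2^B$. They are always conditioned on the shared randomness, which we omit from the notation. We use two elementary facts.

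**(F1)** Suppose that a link's erasures in a set $J$ of slots are independent of $(U,U')$. Then the information that its outputs in $J$ carry about $U$, given $U'$, is at most the expected number of packets delivered in $J$.

**(F2)** Conditioning on a binary variable of mean $\varepsilon$ changes a conditional entropy or mutual information by at most $h(\varepsilon)/B$.

Fix an admissible protocol, and let $Y_j^t$ be the output of link $j$ up to slot $t$. Define the *loss* of that link by
$$A_j(t)=Ct-I(W;Y_j^t).$$
By (F1) and data processing, $A_j(t)$ is nonnegative and nondecreasing in both $t$ and $j$. Put
$$t_0=\lfloor n/C-\sqrt n\ln n\rfloor,\qquad \Delta=A_r(t_0).$$

**Lemma 3.** $\Delta\le C\,\mathbb ET-n+O(1)$.

*Proof.* Replace the destination's observations after slot $T$ by blanks. By Fano's inequality, the resulting sequence carries at least $n-2$ packets of information about $W$. The event $\{T\ge t\}$ is known before slot $t$, so that slot contributes at most $C\,\mathbb P(T\ge t)$. Hence
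$$n-2\le I(W;Y_r^{t_0})+C\,\mathbb E(T-t_0)_+ ,$$
which says that $\Delta\le C\,\mathbb E\max(T,t_0)-n+2$. Since $R(t_0)\le N_r(0,t_0]$, Lemma 2(b) and Hoeffding's inequality give $\mathbb P(T\le t_0)=O(1/n)$. Therefore $\mathbb E\max(T,t_0)\le\mathbb ET+O(1)$. ∎

Now fix two links $j<k$. Write $X_i,E_i,Y_i$ for the input, success indicator and output of link $j$ in slot $i$, and $Z_i$ for the output of link $k$. Because there is no feedback, $(W,X)$ is independent of $E$ and of all erasures further downstream.

For $a\in[0,1]^t$, let $S$ contain each $i\le t$ independently with probability $a_i$. Define
$$\Gamma_t(a)=\sum_{i\le t}a_i-\mathbb E_SH(X_S),\qquad u_i(t,a)=\mathbb E_SH(X_i\mid X_{S\setminus\{i\}}).$$
Thus $\Gamma_t(a)$ is the redundancy among the received packets when the success probabilities are $a$. The number $u_i$ is the uncertainty about packet $i$ that remains given the other received packets.

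The function $\Gamma_t$ is multilinear, and
$$\frac{\partial\Gamma_t}{\partial a_i}=1-u_i(t,a)\in[0,1].\tag{1}$$
Each $u_i$ is nonincreasing in $a$, and setting $a_t=0$ turns $\Gamma_t$ into $\Gamma_{t-1}$.

We write $C$ also for the constant vector. The difference $A_j(t)-\Gamma_t(C)=I(X^t;Y^t\mid W)$ is nondecreasing in $t$, so
$$A_j(t)-A_j(s)\ge\Gamma_t(C)-\Gamma_s(C)\qquad(s\le t).\tag{2}$$

Consider a window $J=\{s+1,\dots,t\}$ of length $L$, and let $P$ be the true law of $E_J$. We shall run the same protocol with $P$ replaced by another law $Q$. The vector $E_J$ stays independent of $W$, of the shared randomness and of all other erasures. Define
$$\omega(Q)=CL-I_Q(W;Z_J\mid Z^s),\qquad \Lambda(Q)=I_Q(E_J;Z^t\mid W,X^t,E^s).$$
The first quantity is the capacity that link $k$ wastes in the window. The second is what link $k$ reveals about the erasures of link $j$ there. Note that $\omega(P)=A_k(t)-A_k(s)$.

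**Lemma 4.** *(a) The function $\omega$ is concave, and $0\le\Lambda(Q)\le\omega(Q)$ for every $Q$.*

*(b) Let $Q$ be a product law with success probabilities $0<a_i\le C$ for $i\in J$, and put $a_i=C$ for $i\le s$. Let $O_i=(Z^t,Y^{i-1})$. Then, under $Q$,*
$$H(X_i\mid O_i,E_i=0)\ge u_i(t,a)\qquad(i\in J),\tag{3}$$
$$\sum_{i\in J}a_iH(X_i\mid O_i,E_i=1)\le A_k(s)-A_j(s)+\omega(Q).\tag{4}$$

*Proof.* (a) If $Q$ is a mixture, the variable that selects the component is independent of $(W,Z^s)$. Conditioning on it cannot decrease $I(W;Z_J\mid Z^s)$. This proves concavity.

By (F1) and the chain rule,
$$CL\ge I(W,X^t,E^t;Z_J\mid Z^s)\ge I(W;Z_J\mid Z^s)+I(E_J;Z_J\mid W,X^t,E^s,Z^s).$$
The last term equals $\Lambda(Q)$, because $E_J$ is independent of $(W,X^t,E^s,Z^s)$.

(b) When $E_i=0$, the variable $O_i$ is a function of the downstream erasures and of the outputs $Y_{i'}$ with $i'\le t$ and $i'\ne i$. This gives (3).

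The $i$th term in (4) equals $I(X^t;Y_i\mid O_i,E_i)$. Since $E_i$ is a function of $Y_i$, this is at most $I(X^t;Y_i\mid O_i)$. By the chain rule, the sum is at most
$$\begin{aligned}
I(X^t;Y_J\mid Z^t,Y^s)&\le I(W;Y_J\mid Z^t,Y^s)+I(X^t;Y_J\mid W,Z^t,Y^s)\\
&\le I(W;Y^t)-I(W;Z^t)+I(X^t;Y_J\mid W,Y^s)\\
&=I(W;Y^s)+I(W,X^t;Y_J\mid Y^s)-I(W;Z^t).
\end{aligned}$$
The second line uses the Markov chain $(W,X^t)\to Y^t\to Z^t$ in each term. In the last line, the middle term is at most $CL$ by (F1), and $I(W;Z^t)=I(W;Z^s)+CL-\omega(Q)$. The quantities at time $s$ do not depend on $Q$, so (4) follows. ∎

### B. Proof of the lower bound for short packets

For $B=o(n^{1/3})$, put
$$\lambda=\tfrac13\ln(n/B^3),\qquad \Delta_*=(2p\lambda n^2)^{1/3}.$$
Then $\lambda\to\infty$ and $e^\lambda=n^{1/3}/B$. The formula in Theorem 1(a) is $\gamma_r\Delta_*/C$.

**Proposition 1.** *If $1\le B=o(n^{1/3})$, then every sequence of admissible protocols has $\Delta\ge(\gamma_r-o(1))\Delta_*$.*

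Pass to a subsequence on which $\Delta/\Delta_*\to d<\infty$. We must show that $d\ge\gamma_r$.

Fix $j<r$, $v>0$ and $\delta\in(0,1/2)$, and take $k=j+1$. Set
$$L=\Big\lfloor\frac{v\Delta_*}{C}\Big\rfloor,\qquad \eta=\sqrt{\frac{6V(1-2\delta)\lambda}{L^3}},\qquad a_i^{(t)}=C-\eta\,(i-t+L)_+\quad(i\le t).$$
Under $a^{(t)}$, link $j$ deteriorates linearly over the window $J=\{t-L+1,\dots,t\}$. The largest change is $\eta L=o(1)$. Let
$$U(t)=\sum_{i\in J}u_i(t,a^{(t)}).$$
The next lemma says that, even under this deterioration, the relay must keep up with its decoding.

**Lemma 5.** *For all but $o(n)$ values of $t\in[L,t_0]$, and uniformly in these $t$,*
$$U(t)\le\frac{A_{j+1}(t-L)-A_j(t-L)}{C}+o(L).$$

*Proof.* Let $Q$ be the product law on $J$ given by $a^{(t)}$. Under $Q$, the variable $\ln(Q/P)$ has variance $O(\lambda)$ and mean
$$(1+o(1))\frac{\eta^2L^3}{6V}=(1-2\delta+o(1))\lambda .$$
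By Chebyshev's inequality, the event $\mathcal G=\{Q/P\le e^{(1-\delta)\lambda}\}$ has $Q$-probability $1-\varepsilon$, where $\varepsilon\to0$.

Let $Q'=Q(\cdot\mid\mathcal G)$ and $\theta=\frac12e^{-(1-\delta)\lambda}$. Then $P\ge\theta Q'$, so $P$ is a mixture in which $Q'$ has weight $\theta$. Lemma 4(a) gives
$$\Lambda(Q')\le\omega(Q')\le\omega(P)/\theta .$$

The sum of $\omega(P)=A_{j+1}(t)-A_{j+1}(t-L)$ over $t\in[L,t_0]$ is at most $L\Delta$. The average of $B\omega(P)/(\theta L)$ over these $t$ is therefore
$$O\Big(\frac{B\Delta_*}{\theta n}\Big)=O(\lambda^{1/3}e^{-\delta\lambda})=o(1).$$
By Markov's inequality, $B\omega(Q')=o(L)$ uniformly outside a set of $o(n)$ values of $t$. Fix a $t$ outside this set.

Apply (F2) to the indicator of $\mathcal G$. On the complement of $\mathcal G$, use the fact that $E_J$ has at most $L$ bits of entropy. We obtain
$$\omega(Q)\le\omega(Q')+\varepsilon L+1=o(L),\qquad B\Lambda(Q)\le B\Lambda(Q')+\varepsilon L+1=o(L).\tag{5}$$

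Now work under $Q$. Let $\varepsilon_i$ be the total variation distance between the laws of $(X_i,O_i)$ given $E_i=1$ and given $E_i=0$, with the shared randomness included in $O_i$. The variable $E_i$ is independent of $(W,X^t,E^{i-1})$. Pinsker's inequality and the chain rule thus give
$$\sum_{i\in J}2a^{(t)}_i(1-a^{(t)}_i)\varepsilon_i^2\le B\sum_{i\in J}I(E_i;X_i,O_i)\le B\sum_{i\in J}I(E_i;W,X^t,E^{i-1},Z^t)=B\Lambda(Q).$$
By (5), the average of the $\varepsilon_i$ tends to zero.

Two laws at distance $\varepsilon_i$ are mixtures with a common component of weight $1-\varepsilon_i$. By (F2),
$$H(X_i\mid O_i,E_i=0)\le H(X_i\mid O_i,E_i=1)+\varepsilon_i+2h(\varepsilon_i).$$
The error terms sum to $o(L)$, by concavity of $h$. The lemma now follows from (3), (4), (5) and $a_i^{(t)}=C-o(1)$. ∎

*Proof of Proposition 1.* We slide the window and follow $\Phi(t)=\Gamma_t(a^{(t)})$. Passing from $t$ to $t+1$ raises each coordinate in $J$ by $\eta$ and appends one new coordinate. By (1) and the monotonicity of the $u_i$,
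$$\Phi(t+1)-\Phi(t)\ge\eta\,(L-U(t))\ge0 .$$
Also $0\le\Gamma_t(C)-\Phi(t)\le\eta L^2$. For $L\le t'\le t''\le t_0$, inequality (2) and Lemma 5 now give
$$A_j(t'')-A_j(t')\ge\eta\sum_{t=t'}^{t''-1}\Big(L-\frac{A_{j+1}(t-L)-A_j(t-L)}{C}\Big)-o(\eta Ln).\tag{6}$$

By Helly's selection theorem, we may assume that each function $x\mapsto A_j(\lfloor xt_0\rfloor)/\Delta_*$ converges pointwise on $[0,1]$. The limits $\alpha_j$ are nondecreasing, do not depend on $v$ or $\delta$, and satisfy
$$0\le\alpha_1\le\dots\le\alpha_r\le d .$$
From the definitions, $\eta t_0/C\to\sqrt{3(1-2\delta)/v^3}$. Divide (6) by $\Delta_*$, use bounded convergence, and then let $\delta\to0$. For $0<x'<x''<1$ and every $v>0$, this yields
$$\alpha_j(x'')-\alpha_j(x')\ge\sqrt{\frac3{v^3}}\int_{x'}^{x''}\big(v-\alpha_{j+1}(x)+\alpha_j(x)\big)\,dx .$$

Differentiate at a point where $\alpha_j$ has a finite derivative and $\alpha_{j+1}$ is continuous. The gap $\alpha_{j+1}-\alpha_j$ is positive there, since otherwise $v\to0$ would make the derivative infinite. Taking $v$ to be three times the gap gives
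$$\alpha_j'\ge\frac{2}{3\sqrt{\alpha_{j+1}-\alpha_j}}\qquad\text{almost everywhere.}\tag{7}$$

We claim that
$$\alpha_j(x)\le d-\gamma_{r+1-j}(1-x)^{2/3}\qquad(0\le x<1).\tag{8}$$
This holds for $j=r$. Assume it for $j+1$. Write $\gamma=\gamma_{r+1-j}$ and $y(x)=\alpha_j(x)-d+\gamma(1-x)^{2/3}$. Wherever $y\ge0$,
$$\alpha_{j+1}-\alpha_j\le(\gamma-\gamma_{r-j})(1-x)^{2/3}=\gamma^{-2}(1-x)^{2/3},$$
so (7) gives $y'\ge0$ at almost every such point.

The function $y$ is the sum of a nondecreasing function and a smooth one. It therefore has no downward jumps, and its increments are at least the integral of $y'$. So if $y(x_0)>0$, then $y\ge y(x_0)$ on all of $[x_0,1)$. This is impossible near $x=1$, because $\alpha_j\le d$. Hence (8) holds.

Taking $j=1$ and $x=0$ in (8) gives $d\ge\gamma_r$. ∎

### C. Proof of the upper bound for short packets

**Proposition 2.** *For every $\delta'>0$ there is a constant $B_0$ with the following property. If $B_0\le B=o(n^{1/3})$ and $n$ is large, some paced protocol has error probability $o(1/n)$ and stops at a fixed time*
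$$T\le n/C+(\gamma_r+\delta')\Delta_*/C .$$

*Proof.* Each link will transform an input stream of $nB$ bits into an output stream of $nB$ bits. The first input stream is $W$, and each output stream is the input stream of the next link.

*Parameters.* Fix a small $\delta>0$. By perturbing the values $c_j=\gamma_{r+1-j}$, choose $c_1>\dots>c_r>0$ and $\varphi_1,\dots,\varphi_r>0$ such that
$$c_1<\gamma_r+\delta,\qquad c_j^2\varphi_j>1\ \ (j\le r),\qquad \varphi_j<c_j-c_{j+1}\ \ (j<r).$$

For an integer $K$, consider the triangular weights $w_k=\frac{2(K+1-k)}{K(K+1)}$, $1\le k\le K$. They sum to one, and
$$S_1:=\sum_kkw_k=\frac{K+2}3,\qquad S_2:=\sum_kw_k^2=\frac{2(2K+1)}{3K(K+1)}.$$
As $K\to\infty$, we have $S_1\to\infty$ and $S_1S_2\to4/9$. So we can fix $K$ and $\varepsilon\in(0,1)$ such that, for all relevant $j$,
$$\frac{4c_j^2\varphi_j}{9S_1S_2}>1+2\varepsilon,\qquad \varphi_j+\frac{3\varphi_{j+1}}{S_1}<c_j-c_{j+1},\qquad \frac{3\varphi_j}{S_1}<\delta.\tag{9}$$
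Round the weights to multiples of $1/B$ that still sum to one, and redefine $S_1,S_2$ accordingly. If $B_0$ is large, (9) still holds and the weights stay bounded away from zero.

*Schedule.* Define
$$\sigma(t)=(2VC\lambda)^{1/3}\Big(\frac{(1+\delta)n}{C}-t\Big)^{2/3},\qquad M_j(t)=Ct+c_j\sigma(t)-(c_1+\delta)\sigma(0).$$
Then
$$\sigma(0)=(1+\delta)^{2/3}\Delta_*,\qquad \sigma\,(\sigma')^2=\tfrac89VC\lambda.\tag{10}$$
We use only times $t\le n/C+O(\Delta_*)$. On this range $\sigma=\Theta(\Delta_*)$ and $\sigma'=o(1)$. Both $\sigma$ and $\sigma'$ change by a factor $1+o(1)$ over $O(\Delta_*)$ slots.

Link $j$ starts when $M_j$ reaches $0$. It then works in consecutive *frames*, and its last frame is the one in which $M_j$ reaches $n$. A frame that starts at time $t$ has
$$f=\Big\lceil\frac{\varphi_j\sigma(t)}{CS_1}\Big\rceil$$
slots. By (9), all links finish by time $n/C+(c_1+2\delta)\sigma(0)/C$.

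Cut the input stream into consecutive segments, one per frame. The segments up to a frame ending at time $t$ contain $\min\{nB,\lfloor BM_j(t)\rfloor\}$ bits in total.

*Blocks.* Cut the segment of frame $i$ into $K$ pieces in the proportions $w_1,\dots,w_K$, up to rounding. Cut the $B$ bit positions of its packets into $K$ groups in the same proportions. The $k$th piece and the $k$th group of frame $i$ belong to *block* $i+k-1$. A block thus spans up to $K$ frames, with a share that grows towards its last frame.

Every bit that a block sends in frame $i$ is an independent, uniformly random binary linear combination of the bits in its pieces from frames at most $i+1$.

When a block ends, the receiver tries to solve for its data. If the solution is unique, the receiver appends it to the output stream. Otherwise the block *fails*, and the receiver does two things:

- It appends a maximal linearly independent set of the block's received bits, padded with zeros to the length of the data.
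- It records the block's index and erasure pattern in a *log*.

The output stream is therefore $\Psi_j$ times the input stream, for a matrix $\Psi_j$ determined by the log and the shared randomness. The kernel dimension of $\Psi_j$ is the sum of the kernel dimensions of the blocks.

*Causality.* Consider a slot $t$ in frame $i$ of link $j$, and measure data in packets. The sender needs its input only up to frame $i+1$. This is at most $M_j(t)+(2+o(1))\varphi_j\sigma(t)/S_1$.

The receiver has released all blocks before block $i$. The frames before $i$ hold at least $M_j(t)-Cf-O(1)$ packets of data. Of these, at most $(1+o(1))Cf\sum_k(k-1)w_k$ lie in unreleased blocks. So the receiver has released at least
$$M_j(t)-(1+o(1))CfS_1=M_j(t)-(1+o(1))\varphi_j\sigma(t).$$
After its last frame it has released everything.

Since $M_j-M_{j+1}=(c_j-c_{j+1})\sigma$, the second inequality in (9) shows that every relay has its input in time. The third shows that the source uses at most $Ct$ packets by slot $t$, so the protocol is paced.

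*Rank of a block.* Let $z$ be the number of data bits of a block minus the number of its bits received. Let $\nu$ be its kernel dimension.

Take a nonzero data vector whose earliest nonzero piece is in frame $i$. On this vector, the block's bits in frames at least $i-1$ are independent fair coins. The vectors for which $i$ is the block's first frame thus contribute at most $2^z$ to the expected size of the kernel. For any later $i$, the mean number of such bits received exceeds the number of data bits in frames at least $i$ by $\Omega(Bf)$. By Hoeffding's inequality, outside an erasure event of probability $e^{-\Omega(f)}$,
$$\mathbb E[2^\nu-1\mid\text{erasures}]\le2^z+2^{-\Omega(f)}.\tag{11}$$

*Size of the logs.* Call a block *regular* if it meets neither the first nor the last frame of its link. Each link has at most $2K$ other blocks. For a regular block,
$$\mathbb Ez=-(1+o(1))\,c_j|\sigma'|fB,\qquad \operatorname{Var}z=(1+o(1))\,VS_2fB^2 .$$
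By (10),
$$\frac{(\mathbb Ez)^2}{2\operatorname{Var}z}=(1+o(1))\frac{4c_j^2\varphi_j}{9S_1S_2}\,\lambda .$$
Each slot contributes at most $B$ to $z$, and $|\mathbb Ez|=\Theta(B\sqrt{f\lambda})$ with $\lambda=o(f)$. Bernstein's inequality, (9) and (11) therefore bound the failure probability of a regular block by
$$\mathbb P(z>-\log_2n)+2/n\le e^{-(1+\varepsilon)\lambda}.$$

There are $O(n/\Delta_*)=O(Be^\lambda)$ blocks, so the expected number of regular failures is $O(Be^{-\varepsilon\lambda})$. On a given link, blocks whose indices agree modulo $K$ fail independently. For fixed $\zeta>0$, the Chernoff bound shows that such a class has more than $\zeta B$ regular failures with probability at most
$$\big(O(e^{-\varepsilon\lambda})/\zeta\big)^{\zeta B}\le e^{-\varepsilon\zeta\lambda B/2}.$$
Considering $B\le n^{1/6}$ and $B>n^{1/6}$ separately gives $\lambda B\ge\frac16B_0\ln n$ for large $n$. So this probability is at most $n^{-2}$ when $B_0$ is large.

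A log entry has $O(\Delta_*)$ bits. All the logs together thus have $O((\zeta B+1)\Delta_*)$ bits, with a constant independent of $\zeta$. Choose $\zeta$ small and then $B_0$ large. The logs then fit in $\delta\Delta_*B$ bits, except with probability $O(n^{-2})$.

*Total rank loss.* By (11) and Markov's inequality, all blocks satisfy $\nu\le z_++4\log_2n$, except with probability $O(n^{-2})$. Every block has $\mathbb Ez\le O(B)$ and $\operatorname{Var}z=O(B^2\Delta_*)$. Hence
$$\mathbb E\sum_{\text{blocks}}z_+=O\Big(\frac{Bn}{\sqrt{\Delta_*}}\Big)=O\Big(\frac{B\Delta_*}{\sqrt\lambda}\Big).$$
Changing one erasure changes this sum by at most $B$, and $\Delta_*^2/n\ge n^{1/3}$ for large $n$. The bounded differences inequality now shows that, except with probability $O(n^{-2})$,
$$\dim\ker(\Psi_r\cdots\Psi_1)\le\sum_{\text{blocks}}\nu\le\tfrac12\delta\Delta_*B .$$

*Repair.* After all links have finished, the source forms $\lceil\delta\Delta_*B\rceil$ fresh random parities of $W$. The parities and the logs are passed along one link at a time, by random linear codes that use $\lceil3\delta\Delta_*/C\rceil$ slots per link. This fails with probability $e^{-\Omega(\Delta_*)}$.

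The destination now knows the matrix $\Psi_r\cdots\Psi_1$, its value on $W$, and the parities. These determine $W$, except with probability $2^{-\delta\Delta_*B/2}$. The total time is at most
$$\frac nC+\frac{(\gamma_r+3\delta)(1+\delta)^{2/3}+3r\delta}{C}\,\Delta_*+O(1).$$
Taking $\delta$ small proves the proposition. ∎

### D. Proof of the bounds for longer packets

We first show that a protocol with loss $o(n^{2/3})$ must reveal almost the whole erasure pattern of each of the first $r-1$ links.

**Proposition 3.** *If $B\to\infty$ and a sequence of admissible protocols has $\Delta=o(n^{2/3})$, then*
$$\Delta\ge(1-o(1))\frac{(r-1)h(p)\,n}{CB}.$$

*Proof.* Fix $j<r$ and use the notation of Section III-A with $k=r$. Cut the slots up to $t_0$ into windows of length $L=\lceil n^{2/3}\rceil$, ignoring a remainder of $o(n)$ slots. In the sums below, $t$ is the end of the window that contains $i$.

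Fix $\delta>0$. For a window $J$, let $a$ equal $C-\delta/\sqrt L$ on $J$ and $C$ before it. By (1) and (2),
$$A_j(t)-A_j(t-L)\ge\Gamma_t(C)-\Gamma_t(a)\ge\frac\delta{\sqrt L}\sum_{i\in J}(1-u_i(t,a)).$$
By Pinsker's inequality, the laws of $S$ under $a$ and under $C$ are at total variation distance $O(\delta)$. So $u_i(t,C)\ge u_i(t,a)-O(\delta)$, with a constant that depends only on $p$. Summing over the windows gives
$$\sum_i(1-u_i(t,C))\le\Delta\sqrt L/\delta+O(\delta n).$$
Since $\Delta\sqrt L=o(n)$ and $\delta$ is arbitrary, the left side is $o(n)$.

Apply Lemma 4(b) with $Q=P$. The right side of (4) is then at most $\Delta=o(L)$. We obtain
$$\sum_i\big(1-H(X_i\mid O_i,E_i=0)\big)=o(n),\qquad \sum_iH(X_i\mid O_i,E_i=1)=o(n).\tag{12}$$

So $O_i$ predicts a received packet well and an erased packet badly. This gives a test for $E_i$. Let
$$\mathcal L_i=\{x:\mathbb P(X_i=x\mid O_i,E_i=1)\ge2^{-B/2}\},$$
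taken to be empty when the conditioning event is null. This list is a function of $O_i$ and has at most $2^{B/2}$ elements. Markov's inequality gives
$$\mathbb P(X_i\notin\mathcal L_i\mid E_i=1)\le2H(X_i\mid O_i,E_i=1).$$
Conditioning on membership in the list gives
$$H(X_i\mid O_i,E_i=0)\le\frac1B+1-\frac12\,\mathbb P(X_i\in\mathcal L_i\mid E_i=0).$$
By (12), the guess $E_i=\mathbf 1\{X_i\in\mathcal L_i\}$ has average error probability $o(1)$. Fano's inequality yields
$$B\sum_iH(E_i\mid X_i,O_i)=o(n).\tag{13}$$

Let $\mathcal E$ collect the erasure patterns of links $1,\dots,r-1$ up to slot $t_0$. Expand $H(\mathcal E\mid W,Z^{t_0})$ by the chain rule, link by link and then slot by slot. In the term for link $j$ and slot $i$, the conditioning determines $X_i$ and $O_i$. So (13) gives $B\,H(\mathcal E\mid W,Z^{t_0})=o(n)$. Finally, (F1) gives $I(W,\mathcal E;Z^{t_0})\le Ct_0$, and therefore
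$$\Delta\ge I(\mathcal E;Z^{t_0}\mid W)=\frac{(r-1)h(p)\,t_0-o(n)}{B}.\qquad∎$$

**Proposition 4.** *If $B\to\infty$, then*
$$D(n,B)\le(1+o(1))\left(\frac{(r-1)h(p)\,n}{C^2B}+\frac{\mu_r\sqrt{pn}}{C}\right).$$

*Proof.* Fix a small $\delta>0$ and put $b=(r-1)(h(p)+2\delta)/C$. In slot $t$, reserve $\lfloor bt\rfloor-\lfloor b(t-1)\rfloor$ bits of each packet as a header. The other bits are payload.

Divide time into periods of $m$ slots. Except with probability $e^{-\Omega(m)}$, a link's erasure pattern in one period can be described in $(h(p)+\delta)m$ bits. In each period, the headers on a link carry one such description for each earlier link, using a random linear code. This also fails with probability $e^{-\Omega(m)}$. Barring these failures, by slot $t+O(m)$ the destination knows all erasures up to slot $t$.

Each payload bit sent by a relay is an independent, uniformly random linear combination of the payload bits it has received. The source combines the message bits that pacing allows. Put
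$$n'=n+\lceil(1+3\delta)bn/B\rceil,\qquad t_1=\lfloor(1+\delta)n/C\rfloor .$$
The destination stops at time $\min(T^*_{n'},t_1)+O(m)$, and by time $t_1+O(m)$ in any case. It solves for $W$ from the payload received up to $t=T^*_{n'}$.

Except with probability $e^{-\Omega(m)}$, the erasures have the following three properties.

1. We have $T^*_{n'}\le t_1$.
2. We have $N_1(0,s]\le\lfloor C_1s\rfloor+m$ for all $s$.
3. For every partition in the definition of $R(t)$, the packets counted contain at most $(1+2\delta)bn$ header bits.

Fix such erasures, and run the linear payload code on a vector $x\ne0$. Let $s_0\in[0,t]$ be the last slot up to which the source has used only zero bits of $x$. Let $s_j\in[0,t]$ be the last slot up to which link $j$ has delivered only zero payload. Then $s_0\le\dots\le s_r$, and $x$ is invisible to the destination exactly when $s_r=t$.

After slot $s_{j-1}$, every payload bit on link $j$ is a fresh fair coin. A given sequence $(s_j)$ therefore has probability at most $2^{-\Pi}$, where $\Pi$ counts the payload bits delivered by each link $j$ in $(s_{j-1},s_j]$. By property 2, at most $2^{B(n-N_1(0,s_0])}$ vectors $x$ have a given $s_0$. By property 3, the expected number of invisible vectors is at most
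$$(t+1)^r\,2^{B(n-R(t))+(1+2\delta)bn}\le(t_1+1)^r\,2^{-\delta bn}.$$

The error probability is thus $o(1/n)$, and $\mathbb ET\le\mathbb ET^*_{n'}+O(m)$. Apply Lemmas 1 and 2(a), and let $\delta\to0$. ∎

### E. Proof of Theorems 1 and 2

Lemma 1, Lemma 3 and Proposition 1 give $D(n,B)\ge(\gamma_r-o(1))\Delta_*/C$ whenever $1\le B=o(n^{1/3})$. Lemma 1 and Proposition 2 give $D(n,B)\le(\gamma_r+\delta'+o(1))\Delta_*/C$ once $B\ge B_0(\delta')$. This proves Theorem 1(a). It also proves Theorem 2, since $\ln(n/B^3)\sim\ln n$ for fixed $B$.

Proposition 4 gives the upper bounds in parts (b) and (c) of Theorem 1.

In the range of (b), protocols within one slot of optimal then have $\Delta=O(n/B)=o(n^{2/3})$, by Lemma 3. Proposition 3 and Lemma 3 give the matching lower bound.

In the range of (c), Lemma 2(b) gives $\mathbb P(T>t)\ge\mathbb P(T_n^*>t)-2^{-B}-1/n$. Summing over $t\le2n/C$ and using the tail bound in Lemma 2(a) yields $\mathbb ET\ge\mathbb ET_n^*-O(1)$. The formula in Lemma 2(a) completes the proof. ∎

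## IV. Discussion and Conclusions

With several worst links, the packet length decides what a relay should do. Above $B=n^{1/3}$, it is cheapest to forward linear combinations and describe the erasures. Below that scale the descriptions cost more than decoding does, and the optimal scheme reports erasure patterns only for the rare blocks that fail. The queueing model gives the right delay function for $B\gg\sqrt n$, and underestimates its order of magnitude for $B\ll\sqrt n$.

The constant for short packets has two sources. The triangular profile, which appears both in the converse and in the code, accounts for the factor $4/9$ in the tradeoff between waiting and redundancy. The recursion for $\gamma_r$ comes from (7): loss already incurred on one link leaves its receiver less time to decode, so the blocks shrink as the deadline approaches. In all three ranges of Theorem 1, the positions of the worst links and the quality of the other links do not affect the leading term.

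Some cases remain open. Our bounds give order $n^{2/3}$ for $B\asymp n^{1/3}$ and order $\sqrt n$ for $B\asymp\sqrt n$, but not the constants there. For a given fixed $B$, such as $B=1$, we do not determine the exact constant. The corresponding problem for general networks with several minimum cuts is also open.

## Appendix

A *random linear code* sends independent, uniformly random binary combinations of its $k$ data bits. If $k+x$ of these arrive, the data are determined except with probability $2^{-x}$.

*Proof of Lemma 1.* For the first claim, merge the two ends of every better link. The merged node simulates the missing links using the shared randomness.

For the second, fix $C_2>C_1$ below the capacity of every better link. Using a random linear code, such a link carries $\lfloor C_2mB\rfloor$ bits in $m$ slots, except with probability $e^{-\Omega(m)}$. A run of better links therefore acts as a reliable pipe of this rate with delay $O(m)$.

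A run at the start of the line delivers $W$ fast enough for its last node to act as a paced source, after a wait of $O(m)$ slots.

Now consider a run that follows a worst link. Except with probability $e^{-\Omega(m)}$, the output of that link over $m$ slots is described by $m$ bits of erasure pattern and at most $C_1m$ packets. For large $B$ this fits in the pipe. The last node of the run then plays the receiver of the worst link, and all later nodes delay their clocks by $O(m)$.

A union bound over $O(n)$ slots bounds the extra error probability. The failures change the expected delay by $o(1)$. ∎

*Proof of Lemma 2.* (a) Let $\beta_1,\dots,\beta_r$ be independent standard Brownian motions. By Donsker's theorem and symmetry, as in [6], $(Ct-R(t))/\sqrt{Vt}$ converges in law to
$$G_r=\max_{0=x_0\le\dots\le x_r=1}\ \sum_{j=1}^r\big(\beta_j(x_j)-\beta_j(x_{j-1})\big).$$
By [7], [8], $G_r$ has the law of the largest eigenvalue of an $r\times r$ GUE matrix with unit-variance entries.

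Since $\{T_n^*>t\}=\{R(t)<n\}$, the variable $(CT_n^*-n)/\sqrt{pn}$ also converges in law to $G_r$. Hoeffding's maximal inequality gives
$$\mathbb P(|R(t)-Ct|>x)\le2r\,e^{-x^2/(2r^2t)}.$$
This proves the tail bound. It also gives uniform integrability, so the means converge.

(b) Fix the erasures, the shared randomness and a partition that attains $R(t)$. The output of link $j$ up to slot $s_j$ is determined by the output of link $j-1$ up to slot $s_{j-1}$, together with the packets that link $j$ delivers in $(s_{j-1},s_j]$. By induction, the destination's view up to slot $t$ takes at most $2^{BR(t)}$ values. At most that many messages can be output correctly by slot $t$. Adding the error probability gives the claim. ∎
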